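# Listed Merging: Rate–Distortion Limits of Precomputed Client Combinations in Asynchronous Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous split federated learning (SFL) can offset label skew by merging activations from clients whose joint label distribution is nearly balanced. CoASFL does so by scanning a list of such combinations computed before training. We bound the throughput of every design of this kind, assuming independent latencies that share one law up to client-specific speeds. With $m$ listed combinations of at least $k$ clients each, the slowdown of listed merging is bounded below by a one-sided distortion–rate function $D$ of the latency, evaluated at about $(\ln m)/k$. The bound is asymptotically exact at every fixed positive rate if the list may be refreshed from past selections. This exactness is proved for equally fast single-class clients, many classes, suitably many clients per class, and a finite latency moment of order above one. For $N$ equally fast single-class clients with exponential latencies and $N^{1-o(1)}$ equally represented classes, merging from a polynomial-size list has slowdown at least $(1-o(1))\ln N$. This is asymptotically the slowdown of synchronous training.

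**Index Terms**—Split Federated Learning, Asynchronous Training, Stragglers, Rate–Distortion Theory, Lower Bounds.

## I. Introduction

Split federated learning divides a model between edge clients and a parameter server (PS), which exchange activations and gradients at every iteration [2]. A synchronous PS waits for the slowest client. An asynchronous PS avoids that wait, but under label skew each arriving activation gives a biased update. Merging activations from complementary clients reduces this bias [3].

CoASFL [1] combines merging with asynchrony. Its PS buffers up to $\Theta_0$ activations and merges sets whose label distribution is within KL divergence $\epsilon$ of the global one. To avoid an online search, it computes at most $N\Theta_0$ such sets in advance and waits until one lies in the buffer. A timeout or a full buffer triggers a fallback that builds a set on the spot.

The analysis in [1] measures progress per round, as do those in [4], [5]. It does not ask how long the PS must wait for a listed set. One might hope to shorten this wait with a better list, a better selection rule, or a list that follows the participation counts. We determine how far such changes can go.

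Our approach treats the list as a code. Choosing one of $m$ entries conveys at most $\ln m$ nats, yet it certifies that $k$ clients have all finished. The schedule is therefore a compressed upper estimate of the latencies, and idle time is its distortion. Throughout, latencies are independent and share one law up to client speeds. Our contributions are as follows.

- We prove a non-asymptotic lower bound on the slowdown of listed merging (Theorem 1). It holds for all label distributions, speeds, selection rules and fallback rules.
- We construct refreshed lists that attain the bound asymptotically at every fixed positive rate (Theorem 2). This needs equally fast single-class clients, a latency moment of order above one, and a number of clients per class between superlogarithmic and polynomial in the number of classes.
- For equally fast single-class clients, fixed $\epsilon>0$ and lists of size at least $N^{1+\Omega(1)}$ but subexponential in the number of classes, we determine the best slowdown of fixed lists (Theorem 3). The answer is sharp to a factor $1+o(1)$ for exponential latencies and to a constant factor for power tails.
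- For equal speeds, exponential latencies and the buffer $\Theta_0=N/5$ of [1], we show that avoiding the fallback requires at least $4.52^k$ listed combinations when $k$ is large (Corollary 2).

Section II gives the model and Section III the constructions. Section IV contains the proofs, and Section V evaluates the bounds numerically. Section VI covers earlier work, and Section VII concludes.

## II. Background and Motivation

### A. Merging from a Candidate List

Client $i\in\{1,\dots,N\}$ has a label distribution $V_i$ on $M$ classes. As in [1], put
$$\Phi_0=\frac1N\sum_iV_i,\qquad \Phi_C=\frac1{|C|}\sum_{i\in C}V_i,$$
and call a set $C$ *valid* if $\mathrm{KL}(\Phi_C\|\Phi_0)\le\epsilon$. Logarithms are natural.

A *job* is the work a client does between receiving a gradient and delivering its next activation. Every client starts a job at time $0$. When the job ends, the client is *ready* and waits. An *update* takes a nonempty set of ready clients and starts a new job at each. Updates take no time, which can only help the PS.

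The durations of the jobs of client $i$ are distributed as $X/v_i$, where $X>0$, $\mathbb EX=1$, and $v_i>0$ is the client's speed. "Equal speeds" means $v_i=1$. Without waiting, the clients would produce $\sum_iv_i$ activations per unit time.

Each update is either *listed* or a *fallback*. The $r$-th listed update takes its set from a list $\mathcal Y_r$ of at most $m$ valid sets. Let $A(t)$ count the activations consumed by listed updates up to time $t$. The *slowdown* is
$$\mathcal S=\frac{\sum_iv_i}{\Lambda},\qquad \Lambda=\limsup_{t\to\infty}\frac{\mathbb EA(t)}t .$$
If there is no fallback, $\mathcal S$ is the slowdown of the whole system.

### B. Characterization of Valid Combinations

Label skew forces valid sets to be large. Let $\Gamma=\min_i\mathrm{KL}(V_i\|\Phi_0)$. Since $\Phi_C\ge V_i/|C|$ for $i\in C$,
$$\mathrm{KL}(\Phi_C\|\Phi_0)=\frac1{|C|}\sum_{i\in C}\sum_{c}V_i(c)\ln\frac{\Phi_C(c)}{\Phi_0(c)}\ge\Gamma-\ln|C|.$$
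Hence every valid set satisfies
$$|C|\ge e^{\Gamma-\epsilon}.\tag{1}$$

The *single-class population* $\mathcal P(M,n)$ has $N=Mn$ clients of equal speed, with $n$ clients holding only class $c$ for each $c$. Here $\Gamma=\ln M$. A set of clients from distinct classes is valid exactly when it satisfies (1).

### C. Characterization of Waiting Time

A client that is served every $L$ time units needs $L\ge X$. Define
$$D(R)=\inf\{\mathbb EL:\ L\ge X\text{ a.s.},\ I(X;L)\le R\},\tag{2}$$
where the infimum is over joint laws with the given marginal of $X$. This is the least mean cycle length available with $R$ nats of information per job.

### D. Discussion

Equation (2) concerns one job in isolation. A scheduler acts causally, couples many clients, and carries information in the timing of its updates as well as in their sets. We show that timing adds only a constant number of nats per update to the lower bound, and that causality costs nothing asymptotically when lists are refreshed.

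## III. System Design

### A. Overview

We give two policies for $\mathcal P(M,n)$. Neither uses a fallback, and both merge at most $M$ clients at a time. The first refreshes its list from past selections. The second keeps one list throughout.

### B. Refreshed List

*1) Parameters.* Take a variable $L\ge X$ with finite mean and quantile function $Q$. Take $\zeta\in(0,1)$ and an integer $B\ge4$ with $\int_{1-1/B}^1Q\le\zeta$. Set $a_b=Q(b/B)$ for $1\le b<B$, and
$$\Delta=\frac\zeta B,\qquad q=\Big\lfloor\frac{n\Delta}{B(\mathbb EL+9\zeta)}\Big\rfloor,\qquad s=Bq .$$
For $1\le b\le B-3$, let $J_b=\lceil a_{b+2}/\Delta\rceil+b$. These integers increase strictly. Put $J=J_{B-3}$ and $k=\lceil Me^{-\epsilon}\rceil$.

*2) Cohorts and pools.* The PS works in slots, each starting $\Delta$ after the previous one ends. Every slot serves $s$ clients of each class. These clients form a *cohort*, whose age is the number of slots since then. Each class also has a *pool*.

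In each slot, each class supplies $q$ clients from each of $B$ *sources*. Source $b\le B-3$ is its cohort of age $J_b$, and the last three sources are all its pool. A served client leaves its source. After the slot in which a cohort has age $J$, its $3q$ remaining members join the pool.

At the start of a slot, the cohorts of a class thus hold $q(\sum_bJ_b+3J)$ clients, and the pool holds the rest. To initialize, the PS waits until all clients are ready and assigns them to cohorts and pools of these sizes in a fixed way.

*3) Candidate generation.* Number the requests of a slot $x=0,\dots,Ms-1$. Request $x$ asks for class $x\bmod M$ and for source
$$1+\big((x\bmod M)+\lfloor x/M\rfloor\big)\bmod B .$$
Each pair of a class and a source is requested $q$ times. Cut the requests into $\lfloor Ms/k\rfloor$ consecutive blocks whose lengths differ by at most one. Each length $\ell$ satisfies $k\le\ell\le M$ and $\ell\le k(1+1/s)+1$. A block therefore involves distinct classes. Its source numbers form at most two cyclic runs, so each occurs at most $\ell/B+2$ times.

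The blocks are processed in order, with one update each. The list for a block consists of $m$ independent candidates. A candidate fills each request with a uniformly random current member of the requested source, so it is valid. The PS serves the first candidate whose members are all ready.

If there is none, the PS *pauses* until all jobs started in earlier slots have ended. All remaining candidates of the slot are then ready, so a slot has at most one pause.

### C. Fixed List

Fix $0<\xi<1-e^{-\epsilon}$ and an integer $1\le d\le\xi M/2$. Divide the clients into $n$ teams, each with one client per class. Divide each team into $G=\lceil2d/\xi\rceil$ parts of size at most $\lceil M/G\rceil$. List every set obtained from a team by deleting $d$ parts.

At most $d(M/G+1)\le\xi M$ clients are deleted, so every listed set is valid. The list has at most $n\binom Gd\le n(3e/\xi)^d$ entries.

At times $a,2a,\dots$, every team with at most $d$ busy members performs one update. It deletes $d$ parts that contain those members.

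## IV. Throughput Analysis

We use two assumptions, together with standard properties of entropy and mutual information [7].

**Assumption 1** *(Independent Latencies).* Job durations are independent, with the laws given in Section II-A. The PS decides from the past and from an independent random seed.

**Assumption 2** *(Lists of Size $m$).* The list $\mathcal Y_r$ is a function of the seed and of the sets used in the first $r-1$ listed updates. The timing of updates, the choice within the list, and all fallback updates may depend on the entire past.

A list is *fixed* if $\mathcal Y_r$ does not depend on $r$. CoASFL has a fixed list with $m\le N\Theta_0$.

We need one elementary inequality. Let $\mathcal A\subseteq\mathcal B$ be events determined by random variables $Y$ and $Y'$, respectively. Applying data processing to their indicators and keeping only the term for $\mathcal A$ gives
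$$I(Y;Y')\ge\mathbb P(\mathcal A)\ln\frac1{\mathbb P(\mathcal B)}.\tag{3}$$

**Lemma 1.** *The function $D$ is convex and nonincreasing. It is finite, hence continuous, on $(0,\infty)$. If $\mathbb P(X>x)\ge R>0$, then $D(R)\ge x/e$. If $X$ is exponential, then*
$$D(R)=1-\ln(1-e^{-R})\ge1+\ln(1/R).\tag{4}$$

Formula (4) is the function in Gallager's bound on protocol information [6]. We verify it for completeness.

*Proof.* Mutual information is convex in the conditional law of $L$, and $\mathbb EL$ is linear in it. This gives convexity. The choice $L=b\lceil X/b\rceil$ has finite mean and entropy tending to $0$ as $b\to\infty$, which gives finiteness. Applying (3) to $\{X>x\}\subseteq\{L>x\}$ gives $\mathbb P(L>x)\ge1/e$, so $\mathbb EL\ge x/e$.

For exponential $X$, put $\theta=e^R-1$, $x_0=\ln(1+1/\theta)$ and $\varphi(x)=\theta e^{(1+\theta)\max(x,x_0)}$. Then
$$e^{-\theta\ell}\int_0^\ell\varphi(x)e^{-x}dx\le1\qquad(\ell\ge0).$$
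Indeed, the left side increases on $[0,x_0]$ and equals $1$ afterwards. The Donsker–Varadhan inequality gives, for any $L\ge X$,
$$I(X;L)\ge\mathbb E\ln\varphi(X)-\theta\,\mathbb EL=R+\theta(1+x_0-\mathbb EL).$$
Thus $D(R)\ge1+x_0$.

Conversely, let $L=\max(X,x_0)+X'/(1+\theta)$, with $X'$ an independent copy of $X$. Laplace transforms show that $L-x_0$ is unit exponential. So $\mathbb EL=1+x_0$ and $I(X;L)=h(L)-h(L\mid X)=\ln(1+\theta)=R$. Finally, $x_0=-\ln(1-e^{-R})$. ∎

**Theorem 1.** *Under Assumptions 1–2, suppose every listed set has at least $k$ clients. Then for every $\delta>0$,*
$$\mathcal S\ge\frac{D(R_\delta)}{1+\delta},\qquad R_\delta=\frac1k\ln\big(em(1+1/\delta)\big).\tag{5}$$

*Proof.* Let $X_{i,1}/v_i$ be the duration of the first job of client $i$. Let $X_{i,j+1}/v_i$ be the duration of the job it starts at its $j$-th listed update. Draw the durations of jobs started by fallbacks from a separate independent supply, and let $\omega$ consist of that supply and the seed. Since the PS is causal, this realizes the model with the $X_{i,j}$ i.i.d. and independent of $\omega$.

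We may assume $\Lambda>0$. Let $t\to\infty$ along a sequence on which $\bar A:=\mathbb EA(t)\sim\Lambda t$. All other parameters stay fixed.

*Step 1: Encoding the schedule.* Let $t_1\le\dots\le t_\nu$ be the times of the listed updates in $[0,t]$, and let $t_0=0$. Put $u=\bar A/k$, so that $\mathbb E\nu\le u$. Define
$$\Delta=\frac{\delta t}u,\qquad g_r=\Big\lfloor\frac{t_r-t_{r-1}}\Delta\Big\rfloor,\qquad t'_r=\Delta\sum_{r'\le r}(g_{r'}+1).$$
Replacing $t_r$ by $t'_r$ lengthens every gap, and $\mathbb Et'_\nu\le t+u\Delta=(1+\delta)t$.

Suppose client $i$ takes part in $\nu_i$ of these updates. For $j\le\nu_i$, let $L_{i,j}$ be $v_i$ times the difference between the stretched times of its $j$-th and $(j-1)$-th listed updates. The zeroth is at time $0$. Also set $L_{i,\nu_i+1}=\lceil X_{i,\nu_i+1}\rceil$. A job must end before its client is served again, so
$$L_{i,j}\ge X_{i,j}\quad\text{on}\quad E_{i,j}:=\{\nu_i\ge j-1\}.$$

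Let $Z$ record $\nu$, the positions of the chosen sets in their lists, the $g_r$, and the $N$ values $L_{i,\nu_i+1}$. By Assumption 2, $(Z,\omega)$ determines the lists and chosen sets recursively. It therefore determines all $\nu_i$ and $L_{i,j}$.

*Step 2: The last jobs are negligible.* The event $E_{i,j}$ says that the job of duration $X_{i,j}/v_i$ has started by time $t$. By causality it is independent of $X_{i,j}$. Also $\sum_{j\le\nu_i}X_{i,j}\le v_it$, so $\mathbb E\nu_i=O(t)$ by the elementary renewal theorem. For every $b>0$,
$$\mathbb EL_{i,\nu_i+1}\le1+b+(\mathbb E\nu_i+1)\,\mathbb E[X\mathbf 1\{X>b\}].$$
Hence $\mathbb EL_{i,\nu_i+1}=o(t)$, and
$$\sum_{i,j}\mathbb E[L_{i,j}\mathbf 1_{E_{i,j}}]\le(1+\delta)t\sum_iv_i+o(t).\tag{6}$$

*Step 3: Entropy of the schedule.* A nonnegative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. So $\nu$ and the $N$ last values contribute $O(\ln t)$ to $H(Z)$.

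We have $\sum_rg_r\le t/\Delta$. Given $\nu$, the positions and gaps thus take at most
$$m^\nu\binom{\lfloor t/\Delta\rfloor+\nu}{\nu}\le\Big[em\Big(1+\frac t{\nu\Delta}\Big)\Big]^\nu$$
values. The logarithm of the right side is concave and increasing in $\nu$. Jensen's inequality gives
$$H(Z)\le u\ln\big(em(1+1/\delta)\big)+O(\ln t)=\bar AR_\delta+O(\ln t).\tag{7}$$

*Step 4: Reduction to one job.* Let $w_{i,j}=\mathbb P(E_{i,j})$, so that $\sum w_{i,j}=\bar A+N$. For $w_{i,j}>0$, let $R_{i,j}$ be the mutual information of $X_{i,j}$ and $L_{i,j}$ under $\mathbb P(\cdot\mid E_{i,j})$. The chain rule and the independence of the $X_{i,j}$ and $\omega$ give
$$\sum_{i,j}w_{i,j}R_{i,j}\le\sum_{i,j}I(X_{i,j};Z,\omega)\le I\big((X_{i,j})_{i,j};Z\mid\omega\big)\le H(Z).$$
Given $E_{i,j}$, the variable $X_{i,j}$ still has the law of $X$. Hence $\mathbb E[L_{i,j}\mid E_{i,j}]\ge D(R_{i,j})$.

Take a supporting line $D(R)\ge D(R_\delta)-\gamma(R-R_\delta)$ with $\gamma\ge0$. By (7), the left side of (6) is at least $\bar AD(R_\delta)-O(\ln t)$. Dividing by $t$ gives $\Lambda D(R_\delta)\le(1+\delta)\sum_iv_i$. ∎

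Substituting (1) and (4) into (5) gives a direct trade-off between label balance and speed.

**Corollary 1.** *Under Assumptions 1–2 with exponential $X$, for every $\delta>0$,*
$$\epsilon+(1+\delta)\,\mathcal S\ \ge\ 1+\Gamma-\ln\ln\big(em(1+1/\delta)\big).$$

The threshold $\epsilon$ controls the label-dependent bias in the convergence bound of [1]. Each nat removed from it adds about one unit to the lower bound on the slowdown. Enlarging the list helps only through $\ln\ln m$.

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose speeds are equal and at most $\kappa N$ clients wait at any time, where $\kappa<1$. Let $A_{\rm all}(t)$ count the activations consumed by all updates. Then*
$$\limsup_{t\to\infty}\frac{\mathbb EA(t)}{\mathbb EA_{\rm all}(t)}\le\frac{1+\delta}{(1-\kappa)D(R_\delta)}.\tag{8}$$
*If $X$ is exponential, $\kappa=1/5$ and there is no fallback, then $m\ge4.52^k$ for all sufficiently large $k$.*

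*Proof.* The $N+A_{\rm all}(t)$ jobs started by time $t$ have total duration at least $(1-\kappa)Nt$. Wald's identity gives
$$N+\mathbb EA_{\rm all}(t)\ge(1-\kappa)Nt,\tag{9}$$
and (8) follows from (5). With no fallback and $\kappa=1/5$, (9) gives $\mathcal S\le5/4$. Taking $\delta=1/k$ in (5) and using (4), we get $m^{1/k}\ge(1-e^{-1/4})^{-1}-o(1)$. The constant exceeds $4.52$. ∎

We now analyze the refreshed list, using the notation of Section III-B.

**Lemma 2.** *There are $p_1,\dots,p_{B-1}\in(0,1]$ with*
$$\mathbb P(X>a_b)=(1-p_b)\frac{B-b+1}B,\qquad\frac1B\sum_{b<B}\ln\frac1{p_b}\le I(X;L).\tag{10}$$
*Moreover, $\mathbb E(X-J\Delta)_+\le\zeta$, and each pool has at least $5Bs$ members at the start of a slot.*

*Proof.* Write $L=Q(U)$, where $U$ is uniform on $(0,1)$ and is obtained from $L$ by independent randomization. Put $K=\lceil BU\rceil$ and $p_b=\mathbb P(X\le a_b\mid K\ge b)$. On $\{K\le b\}$ we have $X\le a_b$, which gives $p_b>0$ and the identity in (10). By the chain rule and (3),
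$$I(X;L)\ge I(X;K)=\sum_{b<B}\mathbb P(K\ge b)\,I\big(X;\mathbf 1\{K=b\}\mid K\ge b\big)\ge\frac1B\sum_{b<B}\ln\frac1{p_b}.$$

Next, $a_{b+2}\le J_b\Delta\le a_{b+2}+\zeta$. Hence $\mathbb E(X-J\Delta)_+\le\mathbb E(L-a_{B-1})_+\le\zeta$.

Monotonicity of $Q$ gives $\sum_{b<B}a_b/B\le\mathbb EL$ and $a_{B-1}/B\le\zeta$. The cohorts of a class therefore hold at most $(s/\Delta)(\mathbb EL+4\zeta)$ clients. Since $n\ge(s/\Delta)(\mathbb EL+9\zeta)$, the pool holds at least $5\zeta s/\Delta=5Bs$. ∎

**Theorem 2.** *Fix $R>0$, $\epsilon\ge0$ and a law with $\mathbb EX^p<\infty$ for some $p>1$. Consider $\mathcal P(M,n)$ with $M\to\infty$, $n/\ln M\to\infty$ and $n\le M^{O(1)}$. Let $k=\lceil Me^{-\epsilon}\rceil$ and $m=\lfloor e^{Rk}\rfloor$. Then the infimum of $\mathcal S$ over policies satisfying Assumptions 1–2 tends to $D(R)$. The same holds over policies with no fallback.*

*Proof.* The lower bound follows from (1) and (5), letting $M\to\infty$ and then $\delta\to0$.

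For the upper bound, fix $\zeta\in(0,1)$. By continuity of $D$, there is $L\ge X$ with $I(X;L)<R$ and $\mathbb EL\le D(R)+\zeta$. Choose $B$ as in Section III-B, and large enough that
$$R':=I(X;L)+\frac{3\ln2}B<R.$$
These choices do not depend on $M$, so $q=\Theta(n)$. Source memberships are determined by earlier selections, so the policy satisfies Assumption 2.

*Step 1: Sources are mostly ready.* Call a slot *good* if every class satisfies two conditions.

- For each $b\le B-3$, at most $(1-p_{b+2})q(B-b)$ of the jobs started $J_b$ slots earlier have duration above $a_{b+2}$.
- Summing over all $j>J$, at most $2Bs$ jobs started $j$ slots earlier have duration above $j\Delta$.

Each class starts exactly $s$ fresh jobs per slot, and the initial jobs have all ended. Both counts are therefore sums of independent indicators.

By (10), the first count has mean at most $(1-p_{b+2})q(B-b-1)$. The second has mean at most
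$$s\sum_{j>J}\mathbb P(X>j\Delta)\le\frac s\Delta\,\mathbb E(X-J\Delta)_+\le Bs.$$
By Chernoff's bound, a slot fails to be good with probability at most $Me^{-\Omega(n)}$.

Throughout a slot, source $b\le B-3$ keeps at least $q(B-b)$ members, and the pool keeps at least $5Bs-3q\ge4Bs$. In a good slot, the ready fraction is therefore always at least $p_{b+2}$ in source $b$ and at least $1/2$ in the pool.

*Step 2: Pauses are rare.* In a good slot, condition on the history before a block of length $\ell$. By (10), each candidate is ready with probability at least
$$\exp\Big[-\Big(\frac\ell B+2\Big)\Big(\sum_{b=3}^{B-1}\ln\frac1{p_b}+3\ln2\Big)\Big]\ge e^{-(\ell+2B)R'}=e^{-(R'+o(1))k}.$$
All $m$ candidates fail with probability at most $\exp(-e^{\Omega(k)})$. A slot has at most $N$ blocks. So, uniformly over slots, a pause occurs with probability at most
$$\beta=Me^{-\Omega(n)}+N\exp(-e^{\Omega(k)}).$$
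Our conditions on $n$ make $\beta$ smaller than every fixed power of $1/N$.

*Step 3: Pauses cost little time.* Once a pause has lasted for time $x$, some job older than $x$ is still running. The total pause time is thus at most $x$ times the number of pauses, plus the sum of $(\text{duration}-x)_+$ over all jobs. Its expectation per slot is at most
$$x\beta+Nx^{1-p}\,\mathbb EX^p,$$
which is $o(1)$ for $x=N^{2/(p-1)}$.

The initial wait has finite mean. By Markov's inequality, for all large $H$, the first $H$ slots finish by time $(1+\zeta)H\Delta$ with probability $1-o(1)$. Each slot consumes $Ms$ activations. Therefore
$$\mathcal S\le(1+o(1))(1+\zeta)\frac{n\Delta}s\le(1+o(1))(1+\zeta)\big(D(R)+10\zeta\big).$$
Letting $\zeta\to0$ completes the proof. ∎

The list of CoASFL has polynomial size, which corresponds to $R\to0$. In that regime a fixed list is nearly as good as a refreshed one.

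**Theorem 3.** *Fix $\epsilon>0$ and $c>0$. Consider $\mathcal P(M,n)$ with $M\to\infty$ and $N^{1+c}\le m\le e^{o(M)}$. Under Assumptions 1–2, the infimum of $\mathcal S$ over fixed lists is*

*(a) $(1+o(1))\ln(M/\ln m)$ if $X$ is exponential;*

*(b) $\Theta\big((M/\ln m)^{1/\alpha}\big)$ if $\mathbb P(X>x)=\Theta(x^{-\alpha})$ as $x\to\infty$, with $\alpha>1$.*

*The same estimates hold when refreshing is allowed. The constants in (b) depend on $\epsilon$, $c$ and the law of $X$.*

*Proof.* For fixed $\delta$, (1) gives $R_\delta=\Theta(\ln m/M)\to0$. Theorem 1 and Lemma 1 then give both lower bounds, with $\delta\to0$ in case (a).

For the upper bounds, use Section III-C with $\xi$ fixed and
$$d=\Big\lfloor\frac{\ln(m/n)}{\ln(3e/\xi)}\Big\rfloor.$$
The list has at most $m$ entries. Also $d=\Theta(\ln m)=o(M)$, so $1\le d\le\xi M/2$ for large $M$.

At each multiple of $a$, the expected number of busy members of a team is at most $M\sum_{j\ge1}\mathbb P(X>ja)$. Choose $a$ so that this is at most $\xi d$. By Markov's inequality, the team then performs an update with probability at least $1-\xi$. That update consumes at least $(1-\xi)M$ activations, so $\mathcal S\le a/(1-\xi)^2$.

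In case (a), take $a=\ln(1+M/(\xi d))$ and let $\xi\to0$ after $M\to\infty$. In case (b), the sum over $j$ is $O(a^{-\alpha})$, so $a=O((M/d)^{1/\alpha})$ suffices. ∎

The last statement shows that the slowdown comes from the list. It concerns the usual buffered rule [4], [9], which merges the first $\Theta_0$ arrivals and breaks ties at random.

**Proposition 1.** *Under Assumption 1 with equal speeds, for any label distributions and $\epsilon>0$, this rule consumes activations in valid sets at rate at least*
$$(N-\Theta_0)\Big(1-\frac{M-1}{\epsilon\,\Theta_0}\Big).$$
*If $M/(\epsilon N)\to0$, the choice $\Theta_0=\lceil\sqrt{NM/\epsilon}\,\rceil$ makes this rate $(1-o(1))N$.*

*Proof.* By (9), the total rate is at least $N-\Theta_0$. By symmetry, each merged set $C$ is a uniformly random $\Theta_0$-subset, even conditionally on its update time. Since $\mathrm{KL}\le\chi^2$, and sampling without replacement has no larger variance than sampling with replacement,
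$$\mathbb E\,\mathrm{KL}(\Phi_C\|\Phi_0)\le\sum_{c:\,\Phi_0(c)>0}\frac{\Phi_0(c)(1-\Phi_0(c))}{\Theta_0\,\Phi_0(c)}\le\frac{M-1}{\Theta_0}.$$
Markov's inequality finishes the proof. ∎

## V. Evaluation

We evaluate the formulas above for exponential latencies and equal speeds. No experiments were run.

### A. Overall Performance

Take $\mathcal P(M,n)$ with $N=M^{1+o(1)}$, $n\to\infty$ and fixed $\epsilon>0$.

- Synchronous SFL waits for the largest of $N$ latencies. Its slowdown is $\sum_{j\le N}1/j=\ln N+O(1)$.
- The best list of size $N^2/5$ has slowdown $(1+o(1))\ln N$, by Theorem 3.
- Buffered merging without a list has slowdown $1+o(1)$, counting only valid merges, by Proposition 1.

With a buffer of $N/5$, Corollary 2 shows that a polynomial-size list serves only an $O(1/\ln N)$ share of the activations. Almost all the work passes through the fallback.

### B. Effect of Population Size

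Table I uses the choices $\epsilon=0.25$, $\Theta_0=N/5$ and $m=N\Theta_0$ of [1], with $\delta=0.05$ in (5) and (8).

**Table I. Bounds for single-class populations.**

| $N$ | $M$ | $k$ | Listed slowdown, at least | Listed share, at most | Synchronous slowdown |
|---|---|---|---|---|---|
| 80 | 20 | 16 | 1.60 | 78% | 4.97 |
| 500 | 100 | 78 | 2.62 | 48% | 6.79 |
| 5000 | 1000 | 779 | 4.47 | 28% | 9.09 |

These are not the data partitions or measured latencies of [1], and the bounds do not contradict its reported speedups. They limit how well its list can scale under strong skew.

### C. Effect of List Size

In the setting of Theorem 2, a target slowdown $\mathcal S>1$ requires a list of size
$$m=\big(1-e^{1-\mathcal S}\big)^{-(1+o(1))k},$$
and this size suffices. The base is about $10.51$ for $\mathcal S=1.1$, $4.52$ for $\mathcal S=1.25$, and $1.58$ for $\mathcal S=2$.

## VI. Related Work

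Activation merging appears in MergeSFL [3], and buffering in FedBuff [9] and GAS [4]. Han et al. [5] prove convergence rates for SFL. Kohankhaki et al. [10] construct class-balanced schedules offline for parallel split learning. Alahyane et al. [11] study asynchronous federated learning as a stochastic network. To our knowledge, none of these works bounds throughput by the number of admissible combinations.

The closest idea is Gallager's [6]. He showed that delivering Poisson messages of rate $\lambda$ with mean delay $d$ conveys at least $-\ln(1-e^{-\lambda d})$ nats of protocol information per message. We borrow the view of delay as distortion from that work. Lapidoth, Malär and Wang [8] solve a one-sided covering problem for point patterns by random coding, and our random candidates follow the same principle. Kang and Yu [15] bound the codebook size for one-shot scheduling in random access. What is new here is the application to a closed system of clients: a lower bound for every latency law that tolerates arbitrary fallbacks, and a causal policy that attains it.

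Chang and Nelson [12] bound the efficiency of partial synchronization when the pattern of dependencies is prescribed. In our model the PS chooses the pattern online. Stochastic matching on hypergraphs [13], [14] also restricts which groups may leave a buffer, but it studies stability under external arrivals.

## VII. Conclusion

Under independent latencies with a common law up to speed, merging from a list has a slowdown bounded below by a distortion–rate function. For equally fast single-class clients in the regime of Theorem 2, refreshed lists attain this bound. For exponential latencies and $N^{1-o(1)}$ classes, polynomial-size lists give no asymptotic gain over synchronous training on that population. Removing the loss requires exponentially long lists or sets formed from the current buffer.

Our results concern throughput and do not bound time to accuracy. The exact slowdown of a fixed list at a constant positive rate remains open, as does the case of correlated latencies.
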